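# A Tight Computational Limit on Gain Selection for Finite-Time Tracking of Quadratic Programs over a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask how small a gain can be certified for the finite-time tracking of a strongly convex quadratic program over a graph of $n$ agents. The matrices are constant, the $m$ inequality constraints are linearly independent, and the linear cost and the right-hand side vary at bounded rates. By gain we mean a common bound on the speeds of the primal and dual variables. We first identify the least gain over all protocols and give a memoryless 2-hop protocol that works with every larger gain. We then prove that, unless P = NP, no polynomial-time rule can always return a sufficient gain within a factor $(1/2-\epsilon)n^{1/4}$ of the least one under Euclidean rate bounds, or $(1/2-\epsilon)n^{1/2}$ under componentwise rate bounds. This holds on planar graphs of maximum degree three, with only lower bounds on single variables as constraints. A closed-form rule matches both exponents for all fixed positive rate bounds. It also matches the constant $1/2$ when the two rate bounds are equal and $m=o(n)$.**

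***Index Terms*—Distributed Time-Varying Optimization, Finite-Time Tracking, Gain Selection, Hardness of Approximation.**

## I. Introduction

Discontinuous protocols allow a network of agents to follow the solution of a time-varying optimization problem with zero error. They do so by moving faster than the solution can, so their gain must be sized for the worst case. A gain that is too small loses the solution, while one that is too large calls for faster actuators and increases chattering. With inequality constraints the worst case is difficult to locate, because the speed of the solution depends on which constraints are active.

Santilli, Furchì, Oliva and Gasparri [1] met this difficulty for quadratic programs whose matrices have the sparsity of the communication graph. Their gain condition involves a minimum over a family of matrices that represents all active sets. They replace it with an efficiently computable bound, and estimate by sampling that this inflates the gain about 17 times in their example. We determine how much inflation is unavoidable, for any protocol and any efficient rule.

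Let us review the closest results, some of which are compared in Table I. Bounds on the speed of time-varying optimizers are given in [2], and the Lipschitz modulus of the minimizer of a quadratic program is characterized in [3]. For symmetric positive definite complementarity problems, the perturbation constant between Euclidean norms is a single eigenvalue [4]. This does not answer our question, which concerns the speed of each individual agent. On the negative side, an error-bound constant for absolute value equations is NP-hard to compute [5], and a condition number from linear programming is NP-hard to approximate [6]. The closest lower bound is due to Li, Liu and You [7]. They prove that computing the Lipschitz constant of a general multi-parametric quadratic program is APX-hard, even with a scalar parameter, which excludes some constant approximation factor. We know of no earlier matching upper and lower bounds for this constant or for the tracking gain.

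| Work | Quantity | Positive result | Hardness |
|---|---|---|---|
| [1] | Tracking gain, Euclidean rates | Gain condition, at least $\sqrt n$ times the least gain (Remark 2) | None |
| [7] | Lipschitz constant of a parametric program | Exact for a fixed number of variables or constraints | Some constant factor |
| This paper | Tracking gain, equal Euclidean rates | Factor $1+\frac12(n^{1/4}+m^{1/4})$ | Factor $(\frac12-\epsilon)n^{1/4}$ |
| This paper | Tracking gain, equal componentwise rates | Factor $1+\frac12(n^{1/2}+m^{1/2})$ | Factor $(\frac12-\epsilon)n^{1/2}$ |
| This paper | Lipschitz constant, $n$ parameters | None | Factor $2^{n^{1/5}}$ |

TABLE I: The results of this paper and the closest earlier ones.

Our contributions are the following: a) we give a protocol that uses the same information as that of [1] and works with every gain above the centralized optimum (Theorem 1); b) we give an offline gain rule that inspects only two active sets (Theorem 2); c) as our main result, we prove that the worst-case loss of this rule has the best possible order unless P = NP (Theorem 3); d) we strengthen APX-hardness to superpolynomial inapproximability for programs with many parameters (Corollary 2). The lower bounds are worst-case statements, and the condition numbers of the hard instances grow with $n$.

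## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the canonical basis vectors, $\mathbf 1_{\mathcal I}$ for the indicator vector of a set, and $\preceq$ for the semidefinite order. Throughout, $p\in\{2,\infty\}$, $q$ is its conjugate exponent, and

$$\nu=\frac1{2q}=\begin{cases}1/4&\text{if }p=2,\\ 1/2&\text{if }p=\infty.\end{cases}$$

The operator norm $\|X\|_{p,\infty}$ from $\ell_p$ to $\ell_\infty$ is the largest $q$-norm of a row of $X$. For $X\succ0$ we use the identities

$$\ell^TX^{-1}\ell=\max_y\,(2\ell^Ty-y^TXy)=\max_{y\ne0}\frac{(\ell^Ty)^2}{y^TXy}.\tag{1}$$

The function $\operatorname{sign}$ acts componentwise, and discontinuous differential equations are understood in the sense of Filippov [8]. If $\Phi$ is continuous, the equation $\dot z=-\alpha\operatorname{sign}\Phi(z,t)$ has solutions on $[0,\infty)$ from every initial state. Each of them satisfies $\Phi^T\dot z=-\alpha\|\Phi\|_1$ almost everywhere, because a nonzero component of $\Phi$ has locally constant sign.

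The Fischer–Burmeister function [9] is

$$f(a,s)=a+s-\sqrt{a^2+s^2}.$$

It vanishes exactly when $a\ge0$, $s\ge0$ and $as=0$. Away from the origin its partial derivatives lie in $[0,2]$ and sum to at least $2-\sqrt2$. Since they are bounded and $f(0,0)=0$, the function $f^2$ is continuously differentiable everywhere.

We also need two published results.

*Proposition 1 ([10]):* Let $X$ have full column rank and rows $X_l$, and let all weights $\mu_l$ be positive. The minimizer of $\sum_l\mu_l(X_l\xi-r_l)^2$ is a convex combination of the solutions of the nonsingular square systems obtained by selecting rows of $X\xi=r$.

*Proposition 2 ([11]; see [12, Problem GT38]):* It is NP-complete to decide whether a planar directed graph, in which each vertex meets at most three arcs, has a directed Hamiltonian cycle.

## III. Problem Statement

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a static, connected, undirected graph of $n$ agents. Agent $i$ owns a variable $x_i$. Each agent in a subset $\mathcal H$ of size $m\ge1$ also owns one constraint and its multiplier $\zeta_i$.

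*Problem 1 ([1]):* Track the primal-dual solution $z^*(t)=[\zeta^*(t);x^*(t)]$ of

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+\varphi(t)^Tx\quad\text{s.t.}\quad Ax\ge b(t),$$

so that $z(t)=z^*(t)$ after a finite time. The rows of $A$ are indexed by $\mathcal H$, and $Q_{ij}$ and $A_{ij}$ vanish unless $i=j$ or $(i,j)\in\mathcal E$.

*Assumption 1:* $Q=Q^T\succ0$ and $\operatorname{rank}A=m$.

*Assumption 2:* The signal $u(t)=[b(t);\varphi(t)]$ is bounded and locally absolutely continuous. Almost everywhere, its derivative belongs to

$$\mathcal U=\{[\beta;\psi]:\ \|\beta\|_p\le\kappa_b,\ \|\psi\|_p\le\kappa_\varphi\},$$

where $\kappa_b,\kappa_\varphi$ are fixed positive rationals.

Assumption 1 ensures that $z^*(t)$ exists and is unique. The rates are measured with $p=2$ in [1], while $p=\infty$ bounds each agent's rate separately.

*Definition 1:* A protocol has *gain* $\alpha$ if every component of every trajectory $z(t)$ that it produces is $\alpha$-Lipschitz. The *least gain* $\alpha^*$ is the infimum of the gains of the protocols that solve Problem 1 for all signals satisfying Assumption 2.

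The protocols in this definition may be centralized, have memory, and know the future of $u$.

*Problem 2:* Design a polynomial-time *gain rule*, i.e., an algorithm that receives rational $Q$ and $A$ and returns a number $\widehat\alpha\ge\alpha^*$, whose *conservatism* $\widehat\alpha/\alpha^*$ is as small as possible.

To relate this problem to [1], define, for diagonal $m\times m$ matrices $C$ and $D$,

$$M(C,D)=\begin{bmatrix}C&-A\\A^TD&Q\end{bmatrix},\qquad \rho=\min_S\sigma_{\min}\big(M(I_m-S,S)\big),$$

where $S$ ranges over the diagonal matrices with entries in $[0,1]$. Let

$$s=Ax-b,\qquad g=Qx+\varphi-A^T\zeta.$$

The protocol of [1] and its gain condition are

$$\dot z=-\alpha_0M(I_m-S,S)\operatorname{sign}\begin{bmatrix}\min\{\zeta,s\}\\g\end{bmatrix},\qquad \alpha_0>\frac{\sqrt n(\kappa_b+\kappa_\varphi)}{\rho^2},\tag{2}$$

with $S_{ii}=1$ if $s_i\le\zeta_i$ and $S_{ii}=0$ otherwise. The efficient rule of [1] replaces $\rho$ by a computable number $\bar\rho$. The next example shows that this replacement can be unsafe.

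*Example 1 (Motivational Example):* Let $n=m=1$, $A=a=1/20$, $Q=2a^2$ and $\kappa_b=\kappa_\varphi=1$. The additional hypothesis $Q\succ A^TA$ of [1, Proposition 3] holds, and the number defined there is

$$\bar\rho=\frac{1}{\sqrt{2+a^2}}\,\sigma_{\min}\begin{bmatrix}0&-a\\a&a^2\end{bmatrix}\ge\frac{a-a^2}{\sqrt{2+a^2}}>\frac1{30}.$$

However, the second row of $M(1,0)$ gives $\rho\le1/200$, so $\bar\rho$ is not a lower bound on $\rho$. The rule accepts $\alpha_0=1800$, for which $|\dot x|\le1800(a+2a^2)=99$. When the constraint is inactive, $x^*=-200\varphi$ can move about twice as fast.

*Remark 1:* In the same example, take $b=0$ and $\varphi=-1$, so that $x^*=200$. The Filippov set of Eq. (2) at $z=0$ is

$$\{-\alpha_0[\theta_1+a;\ a\theta_2-2a^2]:\ |\theta_1|+|\theta_2|\le1\}.$$

It contains zero, for $\theta_1=-a$ and $\theta_2=2a$. Thus Eq. (2) has a nonoptimal constant Filippov solution for every $\alpha_0$. We therefore use a different protocol below, and our proofs do not depend on the results of [1].

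## IV. Sensitivity of the Frozen-Time Solution

Let $R=AQ^{-1}A^T\succ0$ and $E=[\,I_m\ \ AQ^{-1}]$. For $\mathcal I\subseteq\mathcal H$, let $G_{\mathcal I}$ be the inverse of the principal submatrix $R_{\mathcal I\mathcal I}$, padded with zeros to size $m\times m$. Then

$$G_{\mathcal I}RG_{\mathcal I}=G_{\mathcal I},\qquad 0\preceq G_{\mathcal I}\preceq R^{-1},\tag{3}$$

where the last inequality follows by restricting the support of $y$ in Eq. (1). Define

$$J_{\mathcal I}=E^TG_{\mathcal I}E-\begin{bmatrix}0&0\\0&Q^{-1}\end{bmatrix}=\begin{bmatrix}G_{\mathcal I}&G_{\mathcal I}AQ^{-1}\\Q^{-1}A^TG_{\mathcal I}&-P_{\mathcal I}\end{bmatrix}.\tag{4}$$

Eliminating $x$ shows that $z=J_{\mathcal I}u$ is the unique solution of $g=0$, $s_{\mathcal I}=0$, $\zeta_{\mathcal H\setminus\mathcal I}=0$.

*Proposition 3:* Under Assumption 1, for every $\mathcal I$ and $b$ there is a $\varphi$ such that $z^*=J_{\mathcal I}u$ for all $u$ near $[b;\varphi]$.

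*Proof:* Choose $x$ with $Ax-b=\mathbf 1_{\mathcal H\setminus\mathcal I}$, and set $\zeta=\mathbf 1_{\mathcal I}$ and $\varphi=A^T\zeta-Qx$. For nearby $u$, the point $J_{\mathcal I}u$ still has positive multipliers on $\mathcal I$ and positive slacks elsewhere. Hence it satisfies the Karush–Kuhn–Tucker (KKT) conditions. ∎

The next lemma is a form of the known principle that row-wise combinations of two matrices are controlled by their extreme cases [5], [13].

*Lemma 1:* Let Assumption 1 hold, and let $C=\operatorname{diag}(c)$ and $D=\operatorname{diag}(d)$, with $c_i,d_i\ge0$ and $c_i+d_i>0$. Then $M=M(C,D)$ is nonsingular, and

$$B:=\operatorname{diag}(-D,I_n)=-M^TJ$$

for a convex combination $J$ of the matrices $J_{\mathcal I}$.

*Proof:* The system $M^Tz+Bu=0$ is equivalent to

$$x=Q^{-1}(A^T\zeta-\varphi),\qquad (C+DR)\zeta=Dr,\qquad r=Eu.$$

Row $i$ of the augmented matrix $[\,C+DR\mid Dr\,]$ is $c_i[\,e_i^T\mid0\,]+d_i[\,R_i\mid r_i\,]$. Determinants are linear in each row, so

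$$\det(C+DR)=\sum_{\mathcal I}\Delta_{\mathcal I},\qquad \Delta_{\mathcal I}=\det(R_{\mathcal I\mathcal I})\prod_{i\in\mathcal I}d_i\prod_{i\notin\mathcal I}c_i\ge0.$$

The term with $\mathcal I=\{i:d_i>0\}$ is positive, so the system has a unique solution. The same expansion of the numerators in Cramer's rule gives $\zeta=\sum\pi_{\mathcal I}G_{\mathcal I}r$, with $\pi_{\mathcal I}=\Delta_{\mathcal I}/\det(C+DR)$. Therefore $z=\sum\pi_{\mathcal I}J_{\mathcal I}u$ for every $u$. ∎

In particular, $\rho>0$ by compactness.

## V. Distributed Algorithm and Gain Design

Let $w_i=f(\zeta_i,s_i)$ and $h=[w;g]$, so that $h=0$ exactly when $z=z^*$. Let $c_i$ and $d_i$ be the partial derivatives of $f$ at $(\zeta_i,s_i)$, with $c_i=d_i=1$ at the origin. The agents run

$$\begin{aligned}\dot\zeta_i&=-\alpha\operatorname{sign}\Big(c_iw_i-\sum_jA_{ij}g_j\Big),&&i\in\mathcal H,\\ \dot x_i&=-\alpha\operatorname{sign}\Big(\sum_jA_{ji}d_jw_j+\sum_jQ_{ij}g_j\Big),&&i\in\mathcal V.\end{aligned}\tag{5}$$

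This protocol has gain $\alpha$. As in [1], an agent needs the states within two hops and the signals within one hop.

In stacked form, Eq. (5) reads $\dot z=-\alpha\operatorname{sign}(Mh)$ with $M=M(C,D)$. It is the signed gradient flow, in the sense of [14], of the Fischer–Burmeister merit function, whose ordinary gradient flow was studied in [15]. The point of the next theorem is that this combination loses nothing in gain.

### A. Convergence Analysis

Let $\|X\|_{\mathcal U}=\max_{v\in\mathcal U}\|Xv\|_\infty$. This is the maximum, over the rows $[X_{i,b}\ X_{i,\varphi}]$ of $X$, of $\kappa_b\|X_{i,b}\|_q+\kappa_\varphi\|X_{i,\varphi}\|_q$.

*Theorem 1:* Under Assumptions 1 and 2,

$$\alpha^*=\max_{\mathcal I\subseteq\mathcal H}\|J_{\mathcal I}\|_{\mathcal U}.\tag{6}$$

For every $\alpha>\alpha^*$, every Filippov solution of Eq. (5) satisfies $z(t)=z^*(t)$ for all

$$t\ge\frac{2\|h(0)\|}{\rho\,(\alpha-\alpha^*)}.$$

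*Proof:* Let $\Lambda$ be the right-hand side of Eq. (6), and choose $\mathcal I$ and $v\in\mathcal U$ with $\|J_{\mathcal I}v\|_\infty=\Lambda$. Take a point $u_0$ from Proposition 3 and set $u(t)=u_0+\eta\sin(t/\eta)v$, with $\eta>0$ small. This signal satisfies Assumption 2, and $\|\dot z^*(t)\|_\infty=\Lambda|\cos(t/\eta)|$. No trajectory with gain below $\Lambda$ can eventually coincide with $z^*$. Hence $\alpha^*\ge\Lambda$.

Now let $\alpha>\Lambda$. The function $V=\frac12\|h\|^2$ is continuously differentiable in $(z,u)$, with $\nabla_zV=Mh$ and $\nabla_uV=B^Th$. By Lemma 1, almost everywhere,

$$\dot V=(Mh)^T(\dot z-J\dot u)\le-(\alpha-\Lambda)\|Mh\|_1 .$$

With $S=(C+D)^{-1}D$ we have $M=M(I_m-S,S)\operatorname{diag}(C+D,I_n)$. Therefore

$$\|Mh\|_1\ge(2-\sqrt2)\rho\|h\|\ge\tfrac12\rho\|h\|.$$

Thus $\|h\|$ is nonincreasing, and it decreases at rate at least $\rho(\alpha-\Lambda)/2$ while it is positive. Both claims follow. ∎

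### B. A Polynomial-Time Choice of the Gain

Eq. (6) involves $2^m$ active sets. Our rule uses only the empty and the full one. Let $\delta$ be the largest diagonal entry of $Q^{-1}$ and $R^{-1}$, and set

$$\underline\alpha=\max\{\|J_\emptyset\|_{\mathcal U},\|J_{\mathcal H}\|_{\mathcal U}\},$$

$$\overline\alpha=\underline\alpha+\frac{\sqrt\delta}{2}\left(\frac{\kappa_b\,m^{1/2-1/p}}{\sqrt{\lambda_{\min}(R)}}+\frac{\kappa_\varphi\,n^{1/2-1/p}}{\sqrt{\lambda_{\min}(Q)}}\right).\tag{7}$$

Both numbers can be computed offline from $Q$ and $A$, in time polynomial in the input length and the number of digits required.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $\kappa=\min\{\kappa_b,\kappa_\varphi\}$. Then

$$\underline\alpha\le\alpha^*\le\overline\alpha\le\left(1+\frac12\sqrt{\frac{\kappa_b}{\kappa}}\;m^\nu+\frac12\sqrt{\frac{\kappa_\varphi}{\kappa}}\;n^\nu\right)\underline\alpha .$$

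*Proof:* The first inequality follows from Eq. (6). Put $Y=R^{-1/2}E$ and $Z_{\mathcal I}=2R^{1/2}G_{\mathcal I}R^{1/2}-I_m$. By Eqs. (3) and (4),

$$J_{\mathcal I}=\tfrac12(J_\emptyset+J_{\mathcal H})+\tfrac12Y^TZ_{\mathcal I}Y,\qquad \|Z_{\mathcal I}\|\le1.$$

Hence, for $v\in\mathcal U$,

$$|e_i^TJ_{\mathcal I}v|\le\underline\alpha+\tfrac12\|Ye_i\|\,\|Yv\|.$$

The matrix $R^{-1/2}AQ^{-1/2}$ has orthonormal rows, so for all $\beta$ and $\psi$,

$$\|Y[\beta;\psi]\|\le\sqrt{\beta^TR^{-1}\beta}+\sqrt{\psi^TQ^{-1}\psi}.$$

It follows that $\|Ye_i\|\le\sqrt\delta$ and that $\|Yv\|$ is at most the parenthesis in Eq. (7). This proves $\alpha^*\le\overline\alpha$.

For the last inequality, note that $R^{-1}$ is a block of $J_{\mathcal H}$ and $-Q^{-1}$ is a block of $J_\emptyset$. Thus

$$\|R^{-1}\|_{p,\infty}\le\underline\alpha/\kappa_b,\qquad\|Q^{-1}\|_{p,\infty}\le\underline\alpha/\kappa_\varphi,\qquad \delta\le\underline\alpha/\kappa.$$

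Applying a positive definite $l\times l$ matrix $X$ to a leading eigenvector shows that $\lambda_{\max}(X)\le l^{1/p}\|X\|_{p,\infty}$. Consequently

$$\frac1{\lambda_{\min}(R)}\le\frac{m^{1/p}\underline\alpha}{\kappa_b},\qquad\frac1{\lambda_{\min}(Q)}\le\frac{n^{1/p}\underline\alpha}{\kappa_\varphi}.$$

Substituting these bounds in Eq. (7) and using $\frac12-\frac1{2p}=\nu$ completes the proof. ∎

## VI. A Matching Lower Bound

We now show that no polynomial-time rule improves on the worst-case order of Eq. (7), unless P = NP.

*Theorem 3:* Fix $p\in\{2,\infty\}$, the rate bounds $\kappa_b,\kappa_\varphi$, and $\epsilon\in(0,1/2)$. Consider the instances of Problem 1 that satisfy Assumption 1 and the following conditions:

i) $\mathcal G$ is planar and has maximum degree three;

ii) each constraint is a lower bound on its owner's variable, and $m\le\frac32n^{3/4}$;

iii) $Q\succ A^TA$, and all entries are rationals with $O(\log n)$ bits.

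If a polynomial-time gain rule has conservatism at most $(\frac12-\epsilon)n^\nu$ on all sufficiently large such instances, then P = NP.

The construction places one sensitive agent at one end of the network and a long tail of less sensitive agents at the other. The constraints between them act as switches. An active set that traces a Hamiltonian cycle ties the sensitive agent to the tail, so that it responds to all the signals of the tail at once. If no such cycle exists, this response is negligible for every active set.

### A. Construction

Take a directed graph as in Proposition 2, with $k$ vertices and hence at most $3k/2$ arcs. We may assume that it is loopless and strongly connected, and that $k$ is large. All asymptotic estimates below are for $k\to\infty$, uniformly in the graph and in the active set.

Split one vertex into $v^+$, which keeps its outgoing arcs, and $v^-$, which keeps its incoming arcs. Each meets at most two arcs, and one of them meets a single arc, so the resulting graph $\mathcal D$ is planar. It has $k+1$ vertices, all reachable from $v^+$. The original graph is Hamiltonian exactly when $\mathcal D$ has a simple directed path of $k$ arcs from $v^+$ to $v^-$.

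Let $\gamma=1+1/k$, so that $2\le\gamma^k\le3$. We build a network in which each arc $e$ has a positive *ratio* $\gamma_e$.

1) Replace each arc of $\mathcal D$ by a directed path of three arcs with ratios $1,\gamma,1$. Call the middle arc a *switch*.
2) Attach to $v^-$ a directed path of $k$ new arcs of ratio $1/\gamma$. The result is a *block*. Its entry is $v^+$, and its exit is the end of the new path.
3) Take $k^2$ blocks and identify the exit of each with the entry of the next. Let $o$ be the first entry.
4) Attach to the last exit a directed path through $N=k^4$ new nodes, with all ratios equal to 1. These nodes form the *tail* $\mathcal T$.

A path may traverse arcs in either direction. Its ratio is the product of $\gamma_e$ over its forward arcs and $1/\gamma_e$ over its backward arcs. These ratios play the role of the pairwise circuit imbalances surveyed in [16].

There is one agent for each node and one for each switch. The graph $\mathcal G$ contains the arcs as undirected edges, and it joins each switch agent to both ends of its switch. It is connected and planar, with maximum degree three. The set $\mathcal H$ consists of the switch agents. Thus

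$$n=k^4+O(k^3),\qquad m\le\tfrac32k^3\le\tfrac32n^{3/4}.$$

Assign a variable $\xi_v$ to each node and a variable $y_e$ to each switch, and put $y_e=0$ on all other arcs. For $e=(i,j)$, write $a_e^T\xi=\xi_j-\gamma_e\xi_i$. Let $K$ be the $n\times n$ symmetric matrix of the quadratic form

$$\sum_v\omega_v\xi_v^2+n^2\sum_e(a_e^T\xi-y_e)^2+n^{-2}\sum_ey_e^2,\tag{8}$$

where $\omega_o=1$, $\omega_v=1/N$ on $\mathcal T$, and $\omega_v=n^{-2}$ elsewhere. The matrix $K$ has the sparsity of $\mathcal G$. Moreover, $K\succeq n^{-2}I_n$ and $\|K\|=O(n^2)$.

For $\mathcal I\subseteq\mathcal H$, delete the rows and columns of $K$ indexed by $\mathcal I$, invert, and pad with zeros. Call the result $\Gamma^{\mathcal I}$. Minimizing Eq. (8) over the switch variables outside $\mathcal I$, with $y_{\mathcal I}=0$, shows that the node-node block of $\Gamma^{\mathcal I}$ is $L^{-1}$, where

$$L=\operatorname{diag}(\omega)+\sum_e\mu_ea_ea_e^T,\qquad \mu_e=\begin{cases}(n^2+n^{-2})^{-1}&\text{if }e\in\mathcal H\setminus\mathcal I,\\ n^2&\text{otherwise.}\end{cases}\tag{9}$$

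### B. Analysis of the Active Sets

*Lemma 2:* For every $\mathcal I$, we have $\Gamma^{\mathcal I}_{oo}\le1$, $\Gamma^{\mathcal I}_{vv}\le1+1/n$ for $v\in\mathcal T$, and $\Gamma^{\mathcal I}_{ii}\le n^2$ for every agent $i$.

*Proof:* The first bound follows from Eq. (1) and $\xi_o^2\le\xi^TL\xi$. The last follows from $K\succeq n^{-2}I_n$.

Let $\bar\xi$ be the mean of $\xi$ on $\mathcal T$. For $v\in\mathcal T$ we have $|\xi_v|\le|\bar\xi|+\sum_e|a_e^T\xi|$, where the sum runs over the arcs within the tail. The Cauchy–Schwarz inequality gives

$$\xi_v^2\le\Big(1+\frac N{n^2}\Big)\Big(\bar\xi^2+n^2\sum_e(a_e^T\xi)^2\Big)\le\Big(1+\frac1n\Big)\xi^TL\xi .$$

Eq. (1) yields the remaining bound. ∎

*Lemma 3:* If the original graph is not Hamiltonian, then $0\le\Gamma^{\mathcal I}_{ov}\le2^{-k}$ for every $\mathcal I$ and every $v\in\mathcal T$.

*Proof:* A simple path from $o$ to $v$ crosses every block once. In each block it follows at most $k$ arcs of $\mathcal D$, of which at most $k-1$ are forward, and then the $k$ arcs of ratio $1/\gamma$. Each block therefore contributes a factor of at most $1/\gamma$. The ratio of the whole path is at most $\gamma^{-k^2}\le2^{-k}$.

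The vector $\xi=L^{-1}e_o/\Gamma^{\mathcal I}_{oo}$ minimizes $\xi^TL\xi$ subject to $\xi_o=1$. By Eq. (9), it is a weighted least-squares solution of the equations

$$\xi_j=0\quad(j\ne o),\qquad a_e^T\xi=0\quad(\text{all arcs }e),$$

in the unknowns $\xi_j$, $j\ne o$. By Proposition 1, it is a convex combination of solutions $\xi'$ of nonsingular square subsystems.

Fix such a subsystem, and consider the graph formed by the arcs whose equations it contains. If this graph connects $v$ to $o$, then $\xi'_v$ is the ratio of a simple path from $o$ to $v$. Otherwise, the selected equations that involve the component of $v$ are homogeneous and involve no other unknowns. Setting that component to zero gives a solution again, so $\xi'_v=0$ by uniqueness.

In both cases $0\le\xi'_v\le2^{-k}$. The same bounds hold for $\xi_v$, and the claim follows from $\Gamma^{\mathcal I}_{oo}\le1$. ∎

*Lemma 4:* If the original graph is Hamiltonian, then some $\mathcal I$ satisfies

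$$\frac1N\sum_{v\in\mathcal T}\Gamma^{\mathcal I}_{ov}\ge\frac12-O(1/n).$$

*Proof:* Following a Hamiltonian path in each copy of $\mathcal D$ gives a simple directed path $\mathcal P$ from $o$ to the end of the tail. Let $\mathcal I$ be the set of its switches.

For a node $v$ on $\mathcal P$, let $\xi^0_v$ be the ratio of the segment from $o$ to $v$. Every other node is an end of an unused switch, and is joined by one arc of ratio 1 to a node of $\mathcal P$. Give it the value of that node. Then $1\le\xi^0_v\le3$ everywhere, and $\xi_v^0=1$ on $\{o\}\cup\mathcal T$. Also, $a_e^T\xi^0=0$ except on unused switches, where $\mu_e\le n^{-2}$. Hence

$$(\xi^0)^TL\xi^0=2+O(1/n).$$

Let $\ell_\pm=e_o\pm\mathbf 1_{\mathcal T}/N$. Since $\ell_+^T\xi^0=2$, Eq. (1) gives $\ell_+^TL^{-1}\ell_+\ge2-O(1/n)$.

For any $\xi$ and any arc $e=(i,j)$ of $\mathcal P$,

$$\frac{\xi_j}{\xi_j^0}-\frac{\xi_i}{\xi_i^0}=\frac{a_e^T\xi}{\xi^0_j}.$$

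Summing from $o$ to each tail node and averaging yields $|\ell_-^T\xi|\le\sum_{e\in\mathcal P}|a_e^T\xi|$. The path has fewer than $n$ arcs, each with $\mu_e=n^2$. Therefore $(\ell_-^T\xi)^2\le\xi^TL\xi/n$, and $\ell_-^TL^{-1}\ell_-\le1/n$ by Eq. (1). The result follows from

$$\frac1N\sum_{v\in\mathcal T}\Gamma^{\mathcal I}_{ov}=\frac14\big(\ell_+^TL^{-1}\ell_+-\ell_-^TL^{-1}\ell_-\big).\qquad∎$$

*Proof of Theorem 3:* Let $\tau=N^{-\nu}$, which equals $1/k$ or $1/k^2$. Let $\Theta$ be diagonal, with entry 1 at $o$, $\tau$ on $\mathcal T$, and $n^{-3}$ at all other agents, which we call *inner* agents. Set

$$Q=n^{-16}\Theta^{-1}K\Theta^{-1},\qquad (Ax)_i=n^{-10}x_i\quad(i\in\mathcal H).$$

Then $Q\succeq n^{-18}I_n\succ A^TA$. The instance satisfies conditions i)–iii) and can be built in polynomial time.

We first show that only one block of $J_{\mathcal I}$ matters. Since $\|Q\|=O(n^{-8})$ and $AA^T=n^{-20}I_m$, we have $\|R^{-1}\|=O(n^{12})$. Eq. (3) gives

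$$\|G_{\mathcal I}\|=O(n^{12}),\qquad\|G_{\mathcal I}AQ^{-1}\|\le\sqrt{\|G_{\mathcal I}\|\,\|Q^{-1}\|}=O(n^{15}).$$

The rows of the first three blocks in Eq. (4) thus have $q$-norm $O(n^{31/2})$. For the last block, $-P_{\mathcal I}\varphi$ minimizes the cost subject to $x_{\mathcal I}=0$. Hence $P_{\mathcal I}=n^{16}W^{\mathcal I}$, where $W^{\mathcal I}=\Theta\Gamma^{\mathcal I}\Theta$. By Theorem 1,

$$\frac{\alpha^*}{\kappa_\varphi n^{16}}=\max_{\mathcal I}\|W^{\mathcal I}\|_{p,\infty}+O(n^{-1/2}).\tag{10}$$

By Lemma 2, the diagonal entries of $W^{\mathcal I}$ are at most 1 at $o$, at most $\tau^2(1+1/n)\le1$ on $\mathcal T$, and at most $n^{-4}$ at inner agents. Since $W^{\mathcal I}\succeq0$, the absolute value of each entry is bounded by the geometric mean of the two corresponding diagonal entries. In particular, the entries with an inner row or column index contribute at most $1/n$ to the $q$-norm of any row.

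Suppose that the original graph is not Hamiltonian. By Lemma 3, row $o$ has $q$-norm at most $1+N2^{-k}+1/n$. Each tail row has $q$-norm at most

$$N^{1/q}\tau^2(1+1/n)+2^{-k}+1/n.$$

As $N^{1/q}\tau^2=1$, we obtain

$$\max_{\mathcal I}\|W^{\mathcal I}\|_{p,\infty}\le1+o(1).\tag{11}$$

Suppose instead that the graph is Hamiltonian, and take $\mathcal I$ from Lemma 4. The $N$ tail entries in row $o$ of $W^{\mathcal I}$ have mean at least $\tau(\frac12-O(1/n))$. Hölder's inequality gives

$$\max_{\mathcal I}\|W^{\mathcal I}\|_{p,\infty}\ge N^{1/q}\tau\big(\tfrac12-O(1/n)\big)=\big(\tfrac12-o(1)\big)N^\nu.\tag{12}$$

Now run the assumed gain rule, and recall that $n/N\to1$. By Eqs. (10)–(12), the number $\widehat\alpha/(\kappa_\varphi n^{16}N^\nu)$ is at most $\frac12-\epsilon+o(1)$ in the first case and at least $\frac12-o(1)$ in the second. Comparing it with a fixed rational in $(\frac12-\epsilon,\frac12)$ decides Hamiltonicity for all large $k$. Proposition 2 then implies P = NP. ∎

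### C. Consequences

Theorems 2 and 3 together answer Problem 2.

*Corollary 1:* Let Assumptions 1 and 2 hold and suppose that P ≠ NP. The best worst-case conservatism of a polynomial-time gain rule has order $n^{1/4}$ for $p=2$ and $n^{1/2}$ for $p=\infty$. If $\kappa_b=\kappa_\varphi$, then on the instances with $m\le\frac32n^{3/4}$ the factor $(\frac12+o(1))n^\nu$ is achievable, and the constant $\frac12$ cannot be decreased.

The construction also applies to the parametric programs considered in [7].

*Corollary 2:* Let Assumption 1 hold, fix $b$, and let $\varphi=F\vartheta$, where $F$ is a positive diagonal matrix. Consider the Lipschitz constant of the map $\vartheta\mapsto x^*$ on $\mathbb R^n$.

a) For $F=I_n$, the constant from $\ell_p$ to $\ell_\infty$ can be approximated in polynomial time within $(\frac12+o(1))n^\nu$, for every $m\le n$. For every fixed $\epsilon\in(0,\frac12)$, approximation within $(\frac12-\epsilon)n^\nu$ is NP-hard.

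b) If $F$ is part of the input, approximation of the constant between Euclidean norms within $2^{n^{1/5}}$ is NP-hard.

*Proof:* The map is continuous and piecewise affine, with linear parts $-P_{\mathcal I}F$. By Proposition 3, each of these occurs on an open set. The Lipschitz constant is therefore the largest operator norm of $P_{\mathcal I}F$.

For a), apply the proof of Theorem 2 to the primal rows only, with $\beta=0$ and $\kappa_\varphi=1$. It gives

$$\|P_{\mathcal I}\|_{p,\infty}\le\big(1+\tfrac12n^\nu\big)\max\{\|P_\emptyset\|_{p,\infty},\|P_{\mathcal H}\|_{p,\infty}\}.$$

Hardness follows from Eqs. (11) and (12).

For b), let $\Theta_1$ be diagonal with entries 1 on $\mathcal T$ and $2^{-k}$ elsewhere. Let $\Theta_2$ be diagonal with entry 1 at $o$ and $2^{-k}$ elsewhere. Take $Q=\Theta_1^{-1}K\Theta_1^{-1}$, $F=\Theta_1^{-1}\Theta_2$, and the constraints $x_{\mathcal H}\ge0$. These data have polynomial length, and $P_{\mathcal I}F=\Theta_1\Gamma^{\mathcal I}\Theta_2$.

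In the Hamiltonian case, Lemma 4 provides an $\mathcal I$ for which some entry is at least $1/3$. Otherwise, Lemmas 2 and 3 bound every entry in absolute value by $n^22^{-k}$, so the spectral norm is at most $n^32^{-k}$. The gap $2^k/(3n^3)$ exceeds $2^{n^{1/5}}$ for large $k$, because $n=(1+o(1))k^4$. ∎

## VII. Conclusions and Future Work

We studied gain selection for the finite-time tracking of strongly convex quadratic programs with constant matrices and linearly independent constraints. Distribution has no cost in gain, since two hops suffice for every gain above the centralized optimum. Efficient certification does have a cost. Unless P = NP, its worst case has order $n^{1/4}$ under Euclidean rate bounds and $n^{1/2}$ under componentwise ones, and a rule based on two active sets attains these orders.

Two questions remain open. For equal rate bounds and unrestricted $m\le n$, our results place the optimal leading constant between $1/2$ and $1$. In addition, the Hessians in Theorem 3 have polynomially growing condition numbers, and it would be useful to know the best factor as a function of the conditioning.

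## References

[1] M. Santilli, A. Furchì, G. Oliva, and A. Gasparri, "A finite-time protocol for distributed time-varying optimization over a graph," *IEEE Transactions on Control of Network Systems*, 2023, doi: 10.1109/TCNS.2023.3272220.

[2] I. Subotić, A. Hauswirth, and F. Dörfler, "Quantitative sensitivity bounds for nonlinear programming and time-varying optimization," arXiv:2006.10693, 2020.

[3] M. J. Cánovas, M. Fukushima, and J. Parra, "Lipschitz modulus of the argmin mapping in convex quadratic optimization," arXiv:2511.11455, 2025.

[4] X. Chen and S. Xiang, "Perturbation bounds of P-matrix linear complementarity problems," *SIAM Journal on Optimization*, vol. 18, no. 4, 2007.

[5] M. Zamani and M. Hladík, "Error bounds and a condition number for the absolute value equations," arXiv:1912.12904, 2019.

[6] L. Tunçel, "Approximating the complexity measure of Vavasis-Ye algorithm is NP-hard," *Mathematical Programming*, vol. 86, pp. 219–223, 1999.

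[7] X. Li, K. Liu, and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862, 2026.

[8] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[9] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, pp. 269–284, 1992.

[10] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications*, vol. 139, pp. 165–170, 1990.

[11] J. Plesník, "The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two," *Information Processing Letters*, vol. 8, no. 4, pp. 199–201, 1979.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[13] J.-P. Dussault and J. C. Gilbert, "Exact computation of an error bound for a generalized linear complementarity problem with unique solution," Optimization Online preprint, 2021.

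[14] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[15] L.-Z. Liao, H. Qi, and L. Qi, "Solving nonlinear complementarity problems with neural networks: a reformulation method approach," *Journal of Computational and Applied Mathematics*, vol. 131, 2001.

[16] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.
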